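\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{asmpL}{Assumption~L}
\newtheorem*{asmpM}{Assumption~M}
\newtheorem*{asmpC}{Assumption~C}
\newtheorem*{asmpR}{Assumption~R}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Fisher consistent surrogate losses for the personalized minimum clinically important difference without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum clinically important difference (MCID) minimizes a weighted misclassification risk and is usually estimated through a surrogate loss. Wu and Martin showed that a binary quantile regression surrogate is Fisher consistent in a symmetric location model: exactly when the outcomes are balanced, and otherwise as the smoothing vanishes. We remove the symmetry assumption by minimizing over the asymmetry of the loss together with the threshold. With a function-valued asymmetry, the resulting losses are exactly Fisher consistent under a monotonicity condition alone. In the location model with a linear MCID, one scalar asymmetry parameter suffices whenever a continuous covariate affects the separation of the two outcome groups. This gives root-$n$ estimation and a generalized posterior that can be calibrated and sampled by data augmentation. Conversely, no continuous loss in the threshold alone is Fisher consistent without symmetry, and root-$n$ estimation is impossible if the separation takes finitely many values.
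\end{abstract}

\section{Introduction}
\label{S:intro}

A change in a diagnostic measurement can be easy to detect and still be too small for patients to notice. The {\em minimum clinically important difference} (MCID) of \citet{jaeschke} is the level at which the change starts to matter to them. \citet{hedayat} defined it as the cutoff that best predicts a binary patient-reported outcome, and allowed the cutoff to depend on the patient's covariates. The loss in this definition is discontinuous, so in practice it is replaced by a surrogate. The surrogate should be {\em Fisher consistent}, meaning that its expectation is uniquely minimized at the MCID.

Existing guarantees are of two types. The first lets the surrogate approach the original loss. This needs few assumptions but gives rates slower than $n^{-1/2}$, which is unavoidable over smoothness classes \citep{horowitz,feng}. The second keeps the surrogate away from the original loss and restricts the distribution. \citet{zhou} use a location model with symmetric errors. In that model, \citet{wu} prove Fisher consistency of a convex loss derived from binary quantile regression (BQR), and use it to build a generalized posterior with a convenient Gibbs sampler. For the related maximum score problem, \citet{liu} and \citet{chang} obtain root-$n$ rates with convex surrogates. Their primitive conditions are a single-index model and a linear conditional mean of the regressors given the index. The latter paper recovers the intercept under a further symmetry condition, and otherwise uses a second step with a cube-root rate.

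Diagnostic measurements are often skewed, so we ask whether an exactly Fisher consistent surrogate exists without symmetry. The simplest case of our answer is as follows. Let $A(\beta)$ and $B(\beta)$ be the mean distances by which the positive and negative groups fall on the wrong side of the cutoff $\beta^\top z$. As its smoothing vanishes, Wu and Martin's criterion becomes $A+B$, which can be biased under skewness. We minimize
\begin{equation}
\label{eq:simple}
\frac{A(\beta)}{\tau}+\frac{B(\beta)}{1-\tau}
\end{equation}
over both $\beta$ and $\tau\in(0,1)$, which amounts to minimizing $A^{1/2}+B^{1/2}$. Estimating a skewness parameter along with regression coefficients is familiar for continuous responses \citep{bera,rossell}, and so are classification losses with fixed, uneven margins \citep{scott}. Our contribution is to show that a joint minimization of this kind recovers the MCID, and that in the location model the linearity of the MCID is itself what makes one scalar $\tau$ sufficient.

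After the background in Section~\ref{S:back}, Section~\ref{S:loss} introduces a family of losses that includes \eqref{eq:simple}. Our main results, Theorems~\ref{thm:main} and~\ref{thm:loc}, establish its exact Fisher consistency. The same section extends Wu and Martin's result for the BQR loss itself and gives two impossibility results. Section~\ref{S:post} constructs the generalized posterior and proves root-$n$ asymptotic normality and calibration. Section~\ref{S:conc} concludes, and the proofs are in the Appendix.

\section{Background}
\label{S:back}

\subsection{Problem formulation}

Let $X\in\RR$ be the diagnostic measure, $Y\in\{-1,+1\}$ the reported outcome, and $Z\in\RR^q$ the covariate. We assume that $Z_1=1$ and that the law $\nu$ of $Z$ is not concentrated on a proper linear subspace. Write $e_j$ for the $j$th coordinate vector. Put $\varpi=\prob(Y=+1)\in(0,1)$ and $w(y)=1/\prob(Y=y)$. Let $f_\pm(x,z)$ be the density of $(X,Z)$, given $Y=\pm1$, with respect to $dx\,\nu(dz)$. The personalized MCID $\theta^\star$ minimizes
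\[ R(\theta)=\prob\{X<\theta(Z)\mid Y=+1\}+\prob\{X>\theta(Z)\mid Y=-1\} \]
over all measurable functions $\theta$. It is {\em linear} if $\theta^\star(z)=\beta^{\star\top}z$ for $\nu$-almost all $z$.

\subsection{The BQR loss under symmetry}

The BQR loss with quantile level $p\in(0,1)$ and scale $\eta>0$ is the negative log-likelihood of the working model in which $Y=+1$ has probability
\[ \begin{cases}(1-p)\,e^{-p(\beta^\top z-x)/\eta}&\text{if }x\le\beta^\top z,\\ 1-p\,e^{-(1-p)(x-\beta^\top z)/\eta}&\text{if }x>\beta^\top z.\end{cases} \]
Denote its expectation by $R^{\text{\sc bqr}}_\eta(\beta)$. Consider the following location model.

\begin{asmpL}
$X=a_Y^\top Z+\eps$, where $Y$, $Z$ and $\eps$ are independent. The density $\psi$ of $\eps$ is strictly increasing on $(-\infty,0)$ and strictly decreasing on $(0,\infty)$. With $\delta=a_+-a_-$, the {\em separation} $d(Z)=\delta^\top Z$ is almost surely positive.
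\end{asmpL}

Assumption~S of \citet{wu} is this model with $\psi$ symmetric. We have made explicit two conditions that are implicit there: the independence of $Y$ and $Z$, and the positivity of the separation. Under symmetry the MCID is linear with $\beta^\star=(a_++a_-)/2$. Proposition~1 of that paper then says that, for $p=1-\varpi$, the minimizer of $R^{\text{\sc bqr}}_\eta$ tends to $\beta^\star$ as $\eta\to0$, and equals $\beta^\star$ for every $\eta$ if $\varpi=\frac12$.

\section{MCID and a learned asymmetry}
\label{S:loss}

\subsection{Smooth loss via indifference zones}

Surround the cutoff by a zone of width $s$, with a share $\tau$ below the cutoff and a share $1-\tau$ above it. Count a misclassification only if it falls outside the zone, and then integrate over $s$.

Formally, fix a measurable {\em cap} $h(z)\in(0,\infty]$ and a measurable weight $k(s,z)$ that is positive for $0<s<h(z)$ and zero otherwise. For a measurable {\em share function} $\tau(s,z)\in[0,1]$, write $\tau_+=\tau$ and $\tau_-=1-\tau$, and define
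\[ \ell_{\theta,\tau}(x,y,z)=w(y)\int_0^\infty 1\bigl[y\{\theta(z)-x\}>s\,\tau_y(s,z)\bigr]\,k(s,z)\,ds. \]
Let $R_k(\theta,\tau)$ be its expectation. For a linear cutoff and a constant $\tau\in(0,1)$, the loss is
\begin{equation}
\label{eq:loss}
\ell_{\beta,\tau}(x,y,z)=w(y)\,K\Bigl(\frac{y(\beta^\top z-x)}{\tau_y},z\Bigr),\qquad K(u,z)=\int_0^{u_+}k(s,z)\,ds,
\end{equation}
where $u_+=\max(u,0)$, and we write $R_k(\beta,\tau)$ for the risk. With $h\equiv\infty$, the weight $k=1$ gives \eqref{eq:simple}. The weight $k=e^{-\eta/s}$ gives a loss that is infinitely differentiable and convex in $\beta$, for any smoothing scale $\eta>0$. A finite cap with $k=1$ gives a ramp loss.

\subsection{Fisher consistency}

Our basic condition is that the two densities cross once and that each is monotone where it is misclassified.

\begin{asmpM}
There is a measurable function $\theta^\star$ such that, for $\nu$-almost all $z$:
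on $(-\infty,\theta^\star(z))$, $f_+(\cdot,z)$ is strictly increasing and smaller than $f_-(\cdot,z)$; and
on $(\theta^\star(z),\infty)$, $f_-(\cdot,z)$ is strictly decreasing and smaller than $f_+(\cdot,z)$.
\end{asmpM}

The crossing point $\theta^\star$ is then the MCID. No symmetry, location structure or independence is assumed. The error associated with the zone $[u,u+s]$ is
\[ G_z(u,s)=\int_{-\infty}^u f_+(x,z)\,dx+\int_{u+s}^\infty f_-(x,z)\,dx. \]
The key fact is that the best zone of every width contains the MCID. This is a two-sample counterpart of the modal interval of \citet{chernoff}.

\begin{lem}
\label{lem:zone}
Under Assumption~M, there is a share function $\tau^\star$ such that, for $\nu$-almost all $z$ and all $s>0$, the map $u\mapsto G_z(u,s)$ is strictly decreasing to the left of $\theta^\star(z)-s\tau^\star(s,z)$ and strictly increasing to the right of it.
\end{lem}

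The scalar loss \eqref{eq:loss} corresponds to the case where this optimal share is constant.

\begin{asmpC}
Assumption~M holds, the MCID is linear, and there is a number $\tau^\star$ such that $\tau^\star(s,z)=\tau^\star$ for $0<s<h(z)$ and $\nu$-almost all $z$.
\end{asmpC}

\begin{thm}
\label{thm:main}
Suppose that Assumption~M holds and $R_k(\theta^\star,\tau^\star)<\infty$. The weight $k$ and the proportion $\varpi$ are otherwise arbitrary.
\begin{enumerate}
\item[(a)] The pair $(\theta^\star,\tau^\star)$ minimizes $R_k$ over all cutoff and share functions, and every minimizer has $\theta=\theta^\star$ almost everywhere.
\item[(b)] Under Assumption~C, $(\beta^\star,\tau^\star)$ is the unique minimizer of $R_k$ over $\RR^q\times[0,1]$. Along every ray from this point, $R_k$ is strictly increasing as long as it is finite.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{A:main}, which also proves Lemma~\ref{lem:zone}.
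\end{proof}

The risk is finite if $k$ is integrable. It is also finite for \eqref{eq:loss} if $k$ is bounded and $X$ and $Z$ have first moments. By (b), a finite risk has no other local minimum, even if the loss is not convex.

If $f_\pm$ are continuous in $x$, the first-order condition in Lemma~\ref{lem:zone} shows that the share is constant exactly when
\begin{equation}
\label{eq:g}
f_+\{\theta^\star(z)-\tau^\star s,z\}=f_-\{\theta^\star(z)+(1-\tau^\star)s,z\}=:g(s,z),\qquad 0\le s<h(z).
\end{equation}
Strict monotonicity then forces $0<\tau^\star<1$. The common profile $g$ is unspecified and can vary freely with $z$.

The next theorem shows that, in the location model, Assumption~C need not be imposed separately. Call $\psi$ {\em two-piece} with parameter $\alpha\in(0,1)$ if $\psi(-\alpha u)=\psi\{(1-\alpha)u\}$ for all $u>0$ \citep[see][]{fernandez}. Symmetry is the case $\alpha=\frac12$.

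\begin{thm}
\label{thm:loc}
Assumption~L implies Assumption~M. It implies Assumption~C in each of the following cases.
\begin{enumerate}
\item[(a)] The density $\psi$ is two-piece, and $\nu$ and $h$ are arbitrary. Then $\tau^\star=\alpha$ and $\beta^\star=(1-\alpha)a_++\alpha a_-$.
\item[(b)] The MCID is linear, and there is a vector $\zeta$ with $\delta^\top\zeta\ge1$ such that $z+s\zeta$ lies in the support of $\nu$ for $0\le s<h(z)$ and $\nu$-almost all $z$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{A:loc}.
\end{proof}

Part~(a) contains the setting of \citet{wu}. There, Theorem~\ref{thm:main} gives exact Fisher consistency for every $\varpi$ and every amount of smoothing.

Part~(b) needs just one continuous covariate. Suppose that $\delta_2>0$ and that, given the other covariates, $Z_2$ has a positive density on a fixed interval with upper endpoint $m$. For any constant $0<c\le\delta_2$ we can take $\zeta=e_2/c$ and
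\begin{equation}
\label{eq:cap}
h(z)=c\,(m-z_2).
\end{equation}
The cap does not shrink with the sample size. If $m=\infty$ there is no cap, and \eqref{eq:simple} applies as it stands. The case $\delta_2<0$ is the same after a change of sign. So, for such designs, one scalar parameter handles {\em every} error density in Assumption~L for which the MCID is linear. For bounded designs these densities need not be two-piece: for instance, their far tails can be reshaped without changing the MCID.

\subsection{Consequences for the BQR loss}

As $\eta\to0$, the BQR loss times $\eta$ tends to $p(\beta^\top z-x)_+$ for $y=+1$ and to $(1-p)(x-\beta^\top z)_+$ for $y=-1$. The corresponding risk is proportional to \eqref{eq:simple} at $\tau=\tau^\star$ when $p$ equals
\[ p^\star=\frac{(1-\varpi)(1-\tau^\star)}{(1-\varpi)(1-\tau^\star)+\varpi\tau^\star}. \]
Minimizing \eqref{eq:simple} therefore also tells us which quantile level BQR should use. To state this precisely we add some regularity.

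\begin{asmpR}
The densities $f_\pm$ are bounded and continuous in $x$, and $\E X^2+\E\|Z\|^2<\infty$.
\end{asmpR}

\begin{prop}
\label{prop:bqr}
Suppose that Assumptions~C and~R hold with $h\equiv\infty$, and let $\beta_\eta$ minimize $R^{\text{\sc bqr}}_\eta$. Then $\beta_\eta\to\beta^\star$ as $\eta\to0$ if and only if $p=p^\star$. In that case
\[ \beta_\eta=\beta^\star+\eta\,c_0\,e_1+o(\eta),\qquad c_0=\frac{\varpi\log(1-p)-(1-\varpi)\log p}{\varpi p+(1-\varpi)(1-p)}. \]
\end{prop}

\begin{proof}
See Appendix~\ref{A:bqr}.
\end{proof}

Under symmetry $p^\star=1-\varpi$, as in \citet{wu}. The numerator of $c_0$ is then $\varpi\log\varpi-(1-\varpi)\log(1-\varpi)$, which vanishes only at $\varpi=\frac12$. Hence their restriction to balanced outcomes is necessary for the BQR loss to be exact at all $\eta$.

As an illustration of skewness, take no covariates, $d=1$, and $\psi(x)=e^{4x}$ for $x<0$ and $e^{-4x/3}$ for $x\ge0$, so that $\alpha=\frac14$. With $p=1-\varpi$, the limiting BQR cutoff equates the two error rates. Its bias $\Delta$ solves $\frac14e^{4\Delta}=\frac34e^{-4\Delta/3}$, so $\Delta=\frac3{16}\log3\approx0.21$, about a fifth of the separation. The minimizer of \eqref{eq:simple} has no bias.

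\subsection{Limits of Fisher consistency}

Neither the extra parameter nor the continuous covariate can simply be dropped.

\begin{thm}
\label{thm:no}
Fix $\varpi$ and $\nu$.
\begin{enumerate}
\item[(a)] Let $\ell_\beta(x,y,z)$ be a loss that is continuous in $\beta$. Suppose that, on each bounded set of $\beta$, it satisfies $|\ell_\beta|\le C(z)e^{c|x|}$ for some constant $c$ and $\nu$-integrable $C$. Then there is a distribution satisfying Assumption~L, with two-piece $\psi$, under which $\beta^\star$ is not the unique minimizer of $\E\ell_\beta$.
\item[(b)] Fix also $a_\pm$, and suppose that the support of $d(Z)$ is a compact subset of $(0,\infty)$ of Lebesgue measure zero, for example a finite set. For every sequence of estimators $\hat\beta_n$ based on $n$ iid observations, there is a continuously differentiable $\psi$ with finite variance such that Assumption~L holds, the MCID is linear, and $n^{1/2}(\hat\beta_n-\beta^\star)$ is not bounded in probability.
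\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{A:no}.
\end{proof}

Part~(a) is in the spirit of the non-elicitability of the mode \citep{heinrich}, and part~(b) adapts the perturbation idea behind lower bounds for mode estimation \citep{hasminskii}.

The basic instance of (b) is constant separation, which includes the population MCID. There the MCID is linear for every $\psi$, and by \eqref{eq:share} below the optimal share does not depend on $z$. A function-valued share still gives a consistent estimator with no shrinking bandwidth. Let $n_y$ be the number of observations with outcome $y$, and let $\widehat R_k$ be the sample average of the loss with $w(y)$ replaced by $\hat w(y)=n/n_y$.

\begin{prop}
\label{prop:free}
Suppose that Assumption~M holds, the MCID is linear, and $\tau^\star(s,z)$ does not depend on $z$. Take $k=1\{0<s<h\}$ for any constant $h\in(0,\infty)$. If $(\hat\beta_n,\hat\tau_n)$ minimizes $\widehat R_k$, up to $o_\prob(1)$, over $\beta\in\RR^q$ and all measurable $\tau:(0,h)\to[0,1]$, then $\hat\beta_n\to\beta^\star$ in probability.
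\end{prop}

\begin{proof}
See Appendix~\ref{A:free}.
\end{proof}

\section{A generalized posterior for the MCID}
\label{S:post}

\subsection{Definition}

We return to a scalar share and take $k=1\{0<s<h(z)\}$. Write $\xi=(\beta,\tau)\in\Xi=\RR^q\times(0,1)$, so that
\[ n\widehat R_k(\xi)=\sum_{i=1}^n\hat w(y_i)\,m_\xi(x_i,y_i,z_i),\qquad m_\xi(x,y,z)=\min\Bigl[\frac{\{y(\beta^\top z-x)\}_+}{\tau_y},\,h(z)\Bigr]. \]
Given a proper prior density $\pi$ on $\Xi$, the generalized posterior is
\[ \pi_n^{(\eta)}(\xi)\propto\exp\{-n\widehat R_k(\xi)/\eta\}\,\pi(\xi). \]
In contrast with the BQR posterior, tuning $\eta$ does not move the risk minimizer.

\subsection{Gibbs sampler}

First let $h\equiv\infty$. Give $\beta$ a $\nm(\mu_0,\Sigma_0)$ prior and the odds $\tau/(1-\tau)$ an independent gamma prior with shape $\gamma_1$ and rate $\gamma_2$. Put $c_i=\hat w(y_i)/(2\eta\tau_{y_i})$ and $u_i=c_iy_i(\beta^\top z_i-x_i)$. Observation $i$ contributes the factor
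\[ e^{-2(u_i)_+}=\int_0^\infty(2\pi\lambda_i)^{-1/2}\exp\{-(u_i+\lambda_i)^2/(2\lambda_i)\}\,d\lambda_i, \]
by the identity of \citet{polson}. Let $A_y=\hat w(y)\sum_{i:y_i=y}\{y(\beta^\top z_i-x_i)\}_+$, and let $\mathsf{GIG}(r,a,b)$ have density proportional to $x^{r-1}e^{-(a/x+bx)/2}$. Collecting terms gives
\begin{align*}
\{\tau/(1-\tau)\mid\beta\}&\sim\mathsf{GIG}(\gamma_1,\,2A_+/\eta,\,2\gamma_2+2A_-/\eta),\\
(\lambda_i\mid\beta,\tau)&\sim\mathsf{GIG}(\tfrac12,\,u_i^2,\,1),\\
(\beta\mid\tau,\lambda)&\sim\nm\Bigl(\Sigma_n\Bigl\{\Sigma_0^{-1}\mu_0+\sum_i z_i(c_i^2x_i/\lambda_i-c_iy_i)\Bigr\},\,\Sigma_n\Bigr),
\end{align*}
where $\Sigma_n^{-1}=\Sigma_0^{-1}+\sum_ic_i^2z_iz_i^\top/\lambda_i$. Drawing in this order is a two-block Gibbs sampler for $(\tau,\lambda)$ and $\beta$. Learning the asymmetry costs one scalar draw per sweep.

With a finite cap, one can use auxiliary variables as in \citet{damien}. Given $\xi$, let $s_i$ be $m_\xi(x_i,y_i,z_i)$ plus an exponential variable with rate $\hat w(y_i)/\eta$. Given the $s_i$, the law of $\xi$ is the prior restricted to the polyhedron on which $y_i(\beta^\top z_i-x_i)\le s_i\tau_{y_i}$ for all $i$ with $s_i<h(z_i)$.

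\subsection{Calibration}

Under Assumptions~C and~R, the profile $g(\cdot,z)$ in \eqref{eq:g} is continuous and strictly decreasing. Let $\mu_z$ be the Stieltjes measure of $-g(\cdot,z)$ on $(0,h(z))$. Put $v(s,z)=(z^\top,-s)^\top$ and
\[ S=Y(\beta^{\star\top}Z-X)/\tau^\star_Y,\qquad T=1\{0<S<h(Z)\}\,v(S,Z)/\tau^\star_Y, \]
and define
\[ H=\frac{1}{\tau^\star(1-\tau^\star)}\iint v v^\top\,\mu_z(ds)\,\nu(dz),\qquad V=\sum_{y=\pm1}w(y)\,\mathrm{Cov}(T\mid Y=y). \]

\begin{thm}
\label{thm:bvm}
Suppose that Assumptions~C and~R hold, with $h$ bounded or $h\equiv\infty$. Then $H$ and $V$ are positive definite, and the following hold with $\xi^\star=(\beta^\star,\tau^\star)$.
\begin{enumerate}
\item[(a)] If $\hat\xi_n$ minimizes $\widehat R_k$ over $\Xi$ up to $o_\prob(n^{-1})$, then $n^{1/2}(\hat\xi_n-\xi^\star)\to\nm(0,H^{-1}VH^{-1})$ in distribution.
\item[(b)] If $\pi$ is continuous and positive at $\xi^\star$, and $\eta_n\to\eta\in(0,\infty)$ in probability, then the total variation distance between $\pi_n^{(\eta_n)}$ and $\nm(\hat\xi_n,\eta H^{-1}/n)$ tends to zero in probability.
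\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{A:bvm}.
\end{proof}

For a new patient with profile $\tilde z$, put $\tilde v=v(0,\tilde z)$. Comparing (a) and (b) shows that equal-tailed credible intervals for $\beta^{\star\top}\tilde z$ have asymptotically exact coverage, at every level, if $\eta_n$ consistently estimates
\[ \frac{\tilde v^\top H^{-1}VH^{-1}\tilde v}{\tilde v^\top H^{-1}\tilde v}. \]
Such an estimator is given at the end of Appendix~\ref{A:bvm}.

Consider, finally, the location model with a linear MCID, a continuous $\psi$ and finite second moments. By Theorems~\ref{thm:loc}--\ref{thm:bvm}, the whole vector $\beta^\star$, including the intercept, can be estimated at the root-$n$ rate if a continuous covariate enters the separation as in \eqref{eq:cap}. It cannot be if the separation depends only on categorical covariates.

\section{Conclusion}
\label{S:conc}

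Symmetry fixes the share of the indifference zone at one half. Once the share is optimized, exact Fisher consistency holds without symmetry or balance, and the scalar version retains the computational convenience of the BQR posterior.

Several limitations remain. Our target is the unrestricted MCID. If it is nonlinear, Theorem~\ref{thm:main}(a) still identifies it, but we make no claim about its best linear approximation. With a bounded covariate, the cap \eqref{eq:cap} requires the sign of one regression coefficient and a lower bound on its size. We have not studied finite-sample coverage or the mixing of the samplers. A numerical comparison of the plug-in choice of $\eta$ with the bootstrap calibration of \citet{syring} would be a useful next step.

\appendix
\section{Appendix}

\subsection{Proofs of Lemma~\ref{lem:zone} and Theorem~\ref{thm:main}}
\label{A:main}

Fix $z$ and suppress it. The map $u\mapsto G(u,s)$ is absolutely continuous with derivative $f_+(u)-f_-(u+s)$. If $u<\theta^\star-s$, then $f_+(u)<f_+(u+s)<f_-(u+s)$, so the derivative is negative. If $u>\theta^\star$, then $f_+(u)>f_-(u)>f_-(u+s)$, so it is positive. On $(\theta^\star-s,\theta^\star)$ it is strictly increasing. It therefore changes sign at a unique point of $[\theta^\star-s,\theta^\star]$, which we write as $\theta^\star-s\tau^\star(s,z)$. This point is measurable in $(s,z)$, being the unique minimizer of a measurable function that is continuous in $u$. This proves the lemma.

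By Tonelli's theorem,
\begin{equation}
\label{eq:layer}
R_k(\theta,\tau)=\iint G_z\{\theta(z)-s\tau(s,z),\,s\}\,k(s,z)\,ds\,\nu(dz).
\end{equation}
The pair $(\theta^\star,\tau^\star)$ minimizes the integrand pointwise. Its risk is finite, so any other minimizer satisfies $\theta(z)-s\tau(s,z)=\theta^\star(z)-s\tau^\star(s,z)$ for almost all $(s,z)$ with $0<s<h(z)$. For these pairs $|\theta(z)-\theta^\star(z)|\le s$. Letting $s\downarrow0$ proves (a).

Under Assumption~C, the first argument of $G_z$ in \eqref{eq:layer} differs from its optimal value by $v^\top(\xi-\xi^\star)$, where $\xi=(\beta,\tau)$ and $v=(z^\top,-s)^\top$. Along the ray $\xi=\xi^\star+rb$, with $b\ne0$, the integrand is nondecreasing in $r\ge0$, and strictly increasing where $k>0$ and $v^\top b\ne0$. This set has positive measure. Indeed, if the last coordinate of $b$ is nonzero, then $v^\top b$ vanishes for at most one $s$ for each $z$. Otherwise the claim follows because $\nu$ is not concentrated on a proper subspace. This proves (b). \qed

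\subsection{Proof of Theorem~\ref{thm:loc}}
\label{A:loc}

We may take $\psi(0)=\sup_{x\neq0}\psi(x)$. For $d>0$, the function $u\mapsto\psi(u+d)-\psi(u)$ is positive for $u\le-d$, strictly decreasing on $(-d,0)$, and negative for $u\ge0$. It changes sign at a unique point $t(d)\in[-d,0]$, and has no zero elsewhere. Since $f_\pm(x,z)=\psi(x-a_\pm^\top z)$, Assumption~M holds with
\[ \theta^\star(z)=a_+^\top z+t\{d(z)\}\in[a_-^\top z,\,a_+^\top z]. \]
If $\Psi$ is the distribution function of $\eps$, then
\[ G_z(a_+^\top z+u,s)=1-[\Psi\{u+d(z)+s\}-\Psi(u)], \]
which is minimized at $u=t\{d(z)+s\}$. In other words, widening the zone has the same effect as increasing the separation. Consequently
\begin{equation}
\label{eq:share}
s\,\tau^\star(s,z)=t\{d(z)\}-t\{d(z)+s\}.
\end{equation}
This calculation is valid for any value of the separation. Lemma~\ref{lem:zone} thus gives $0\le t(d)-t(d+s)\le s$ for all $d,s>0$. With $t(0)=0$, the function $t$ is Lipschitz on $[0,\infty)$.

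In case (a), $\psi(-\alpha d+d)=\psi(-\alpha d)$, so $t(d)=-\alpha d$ and the claims follow from \eqref{eq:share}.

In case (b), $t\{d(z)\}=(\beta^\star-a_+)^\top z$ almost everywhere, and by continuity on the whole support of $\nu$. Put $\zeta_0=\zeta/\delta^\top\zeta$. For almost all $z$ and all $0<s<h(z)$, both $z$ and $z+s\zeta_0$ lie in the support, and $d(z+s\zeta_0)=d(z)+s$. So \eqref{eq:share} gives $\tau^\star(s,z)=(a_+-\beta^\star)^\top\zeta_0$, a constant. \qed

\subsection{Proof of Proposition~\ref{prop:bqr}}
\label{A:bqr}

For $r\ge0$ let
\[ \kappa_p(r)=\frac{p(1-p)e^{-(1-p)r}}{1-pe^{-(1-p)r}}. \]
This function decreases from $p$ to zero, and its integral is $-\log(1-p)$. Consider the derivative in $\theta=\beta^\top z$ of the BQR loss times $\eta$. It equals $\kappa_p\{(x-\theta)_+/\eta\}$ for $y=+1$ and $-\kappa_{1-p}\{(\theta-x)_+/\eta\}$ for $y=-1$. Both are nondecreasing in $\theta$. Hence $\eta R^{\text{\sc bqr}}_\eta$ is convex, with gradient $D(\beta)+\eta D_\eta(\beta)$, where
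\begin{align*}
D(\beta)&=\int z\Bigl\{\varpi p\int_{-\infty}^{\beta^\top z}f_+\,dx-(1-\varpi)(1-p)\int_{\beta^\top z}^\infty f_-\,dx\Bigr\}\,\nu(dz),\\
D_\eta(\beta)&=\int z\int_0^\infty\bigl\{\varpi\kappa_p(r)f_+(\beta^\top z+\eta r,z)\\
&\hspace{3cm}-(1-\varpi)\kappa_{1-p}(r)f_-(\beta^\top z-\eta r,z)\bigr\}\,dr\,\nu(dz).
\end{align*}
The function $D$ is continuous and $D_\eta$ is uniformly bounded, so $\beta_\eta\to\beta^\star$ requires $D(\beta^\star)=0$. By \eqref{eq:g},
\[ D(\beta^\star)=\{\varpi p\tau^\star-(1-\varpi)(1-p)(1-\tau^\star)\}\int z\int_0^\infty g(s,z)\,ds\,\nu(dz). \]
The first coordinate of the integral is positive, so $D(\beta^\star)=0$ exactly when $p=p^\star$.

Now take $p=p^\star$ and let $J=\int zz^\top g(0,z)\,\nu(dz)$, which is positive definite. By dominated convergence and $z^\top e_1=1$,
\[ \eta^{-1}D(\beta^\star+\eta b)+D_\eta(\beta^\star+\eta b)\to\{\varpi p+(1-\varpi)(1-p)\}\,J(b-c_0e_1), \]
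uniformly for bounded $b$. On any fixed sphere centered at $b=c_0e_1$, the gradient therefore points strictly outward for small $\eta$. By convexity, minimizers exist and all lie inside that sphere. \qed

\subsection{Proof of Theorem~\ref{thm:no}}
\label{A:no}

{\em Part (a).} We use only models in which $a_\pm$ are multiples of $e_1$. Suppose that $\beta^\star$ minimizes $\E\ell_\beta$ in every such two-piece model; otherwise there is nothing to prove. Define
\[ L_y(\theta,x)=\prob(Y=y)\int\ell_{\theta e_1}(x,y,z)\,\nu(dz), \]
which is continuous in $\theta\in\RR$.

Fix $u<u+d<u'$ and $\alpha\in(0,1)$, and put $l=u'-u$. Let $\psi$ be a mixture of the uniform density on $[-\alpha l,(1-\alpha)l]$, with weight $1-\gamma$, and a two-piece normal density with parameter $\alpha$, with weight $\gamma>0$. Take $a_-=(u+\alpha l)e_1$ and $a_+=a_-+de_1$. By Theorem~\ref{thm:loc}(a), the MCID is $u+d+\alpha(l-d)$. Letting $\gamma\to0$ shows that this number minimizes
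\[ \theta\mapsto\int_{u+d}^{u'+d}L_+(\theta,x)\,dx+\int_u^{u'}L_-(\theta,x)\,dx. \]
This function does not involve $\alpha$. Varying $\alpha$, we find that it is constant on $(u+d,u')$.

Fix $\theta_1<\theta_2$ and put $\Delta_y=L_y(\theta_2,\cdot)-L_y(\theta_1,\cdot)$. We have shown that
\[ \int_{u+d}^{u'+d}\Delta_+\,dx+\int_u^{u'}\Delta_-\,dx=0\quad\text{whenever } u<u+d<\theta_1<\theta_2<u'. \]
Differentiation in $u$ gives $\Delta_+(u+d)=-\Delta_-(u)$ for almost all admissible $(u,d)$. Thus $\Delta_+$ and $-\Delta_-$ equal a common constant almost everywhere on $(-\infty,\theta_1)$. Differentiation in $u'$ gives the same conclusion on $(\theta_2,\infty)$, and differentiation in $d$ shows that the two constants agree.

Discard one null set for all rational pairs $(\theta_1,\theta_2)$. For $x$ and $x'$ outside it, the function $\theta\mapsto L_+(\theta,x)+L_-(\theta,x')$ takes equal values at rationals $\theta_1<\theta_2$ whenever $x,x'\notin[\theta_1,\theta_2]$. Being continuous, it is constant on $\RR$. Integrating $x$ and $x'$ against the two group densities shows that $\E\ell_{\theta e_1}$ does not depend on $\theta$ in any of the mixture models above. Since $\beta^\star$ is a multiple of $e_1$, it is not the unique minimizer.

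\medskip\noindent
{\em Part (b).} Let $\mathcal P$ be the set of continuously differentiable densities that satisfy Assumption~L, give a linear MCID, and have finite norm
\[ \int(1+x^2)|\psi|\,dx+\|\psi\|_\infty+\|\psi'\|_\infty. \]
It contains the standard normal density.

We first check that $\mathcal P$ is a Baire space. Consider the densities that are weakly unimodal about zero and for which some $\beta$ satisfies
\[ a_-^\top z\le\beta^\top z\le a_+^\top z,\qquad\psi\{(\beta-a_+)^\top z\}=\psi\{(\beta-a_-)^\top z\} \]
on the support of $\nu$. The inequalities confine $\beta$ to a compact set, so these densities form a closed subset of a Banach space. Within this subset, $\mathcal P$ is defined by countably many strict inequalities between values of $\psi$ at rational points. So $\mathcal P$ is completely metrizable. On $\mathcal P$ the display determines $\beta=\beta^\star(\psi)$ uniquely, and compactness then shows that $\beta^\star(\psi)$ is continuous.

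For a positive integer $N$, let $\mathcal F_N$ be the set of $\psi\in\mathcal P$ such that
\[ \prob_\psi\{n^{1/2}\|\hat\beta_n-\beta^\star(\psi)\|>N\}\le\tfrac14\quad\text{for all }n\ge N. \]
This set is closed, by Fatou's lemma and the continuity of the sampling law in total variation. Any $\psi$ at which $\hat\beta_n$ is root-$n$ consistent belongs to some $\mathcal F_N$. By Baire's theorem, it suffices to show that each $\mathcal F_N$ has empty interior.

Take $\psi\in\mathcal F_N$, with $t$ as in Appendix~\ref{A:loc}. Let $E$ consist of the points $t(d)$ and $t(d)+d$, for $d$ in the support of $d(Z)$. As $t$ is Lipschitz, $E$ is compact and null. Also $0\notin E$, because $\psi\{t(d)\}=\psi\{t(d)+d\}$. We can therefore choose a smooth $b:\RR\to[0,1]$, with compact support not containing zero, such that $b=1$ on a neighborhood of $E$ and
\[ I:=\int b^2(\psi')^2/\psi\,dx\le(9N)^{-2}. \]
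Let $\psi_u$ be the density proportional to $\psi\{x-ub(x)\}$. For small $u>0$, the map $x\mapsto x-ub(x)$ is strictly increasing and fixes zero, so $\psi_u$ satisfies Assumption~L. Moreover, $\psi_u\{t(d)+u\}=\psi_u\{t(d)+u+d\}$ for every $d$ in the support. Thus $\psi_u\in\mathcal P$, $\beta^\star(\psi_u)=\beta^\star(\psi)+ue_1$, and $\psi_u\to\psi$ in norm as $u\to0$.

Before normalization, the $L_2$ distance between the square roots of the two functions is $uI^{1/2}/2+o(u)$. Normalization at most doubles it. For $u_n=3Nn^{-1/2}$, the total variation distance between the laws of the sample under $\psi$ and $\psi_{u_n}$ is thus at most
\[ n^{1/2}\|\psi_{u_n}^{1/2}-\psi^{1/2}\|_2\le\tfrac13+o(1). \]
No estimate is within $Nn^{-1/2}$ of both targets, so the two error probabilities sum to at least $\frac23-o(1)$. The one under $\psi$ is at most $\frac14$. Hence $\psi_{u_n}\notin\mathcal F_N$ for large $n$, and $\psi$ is not an interior point. \qed

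\subsection{Proof of Proposition~\ref{prop:free}}
\label{A:free}

Put $\Gamma(b,s)=\int G_z(b^\top z,s)\,\nu(dz)$, so that $R_k(\beta,\tau)=\int_0^h\Gamma\{\beta-s\tau(s)e_1,s\}\,ds$. Half-spaces form a Glivenko--Cantelli class, so $\widehat R_k\to R_k$ uniformly over all $\beta$ and $\tau(\cdot)$.

Let $b^\star(s)=\beta^\star-s\tau^\star(s)e_1$. By Lemma~\ref{lem:zone}, the continuous function $\Gamma(\cdot,s)$ is strictly increasing along rays from $b^\star(s)$. For $r>0$ it follows that
\[ \gamma_r(s):=\inf_{\|b-b^\star(s)\|\ge r}\Gamma(b,s)-\Gamma\{b^\star(s),s\}>0. \]
If $\|\beta-\beta^\star\|\ge2r$ and $s<r$, then $\|\beta-s\tau(s)e_1-b^\star(s)\|\ge r$, whatever $\tau$ is. The excess risk is then at least $\int_0^{\min(r,h)}\gamma_r(s)\,ds>0$. Together with uniform convergence, this gives consistency. \qed

\subsection{Proof of Theorem~\ref{thm:bvm}}
\label{A:bvm}

We follow the usual route for generalized posteriors \citep[cf.][]{ch}. The steps specific to our loss are the first and the third.

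\medskip\noindent
{\em Step 1: curvature.} Put $\Delta=(\beta-\beta^\star)^\top z$ and $\Phi_z(u)=\int\{\theta^\star(z)+u-x\}_+f_+(x,z)\,dx$. The positive group contributes $\int Q_z\,\nu(dz)$ to $R_k$, where
\[ Q_z(\Delta,\tau)=\{\Phi_z(\Delta)-\Phi_z(\Delta-\tau h)\}/\tau. \]
Here $h=h(z)$. If $h=\infty$, the second term and the terms involving $g(h,z)$ below are omitted. We have $0\le\Phi_z'\le w(+1)$, and $\Phi_z''(u)=f_+\{\theta^\star(z)+u,z\}$ is bounded and continuous. Assumption~R thus allows two continuous differentiations under the integral near $\xi^\star$. At $(0,\tau^\star)$, using \eqref{eq:g},
\begin{align*}
\tau^\star\,\partial_\Delta^2Q_z&=g(0,z)-g(h,z)=\textstyle\int\mu_z(ds),\\
-\tau^\star\,\partial_\Delta\partial_\tau Q_z&=\textstyle\int_0^hg(s,z)\,ds-h\,g(h,z)=\int s\,\mu_z(ds),\\
\tau^\star\,\partial_\tau^2Q_z&=\textstyle2\int_0^hs\,g(s,z)\,ds-h^2g(h,z)=\int s^2\,\mu_z(ds).
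\end{align*}
The negative group is the mirror image under $(\Delta,\tau)\mapsto(-\Delta,1-\tau)$. It gives the same formulas with the factor $1-\tau^\star$ on the left. Adding the two shows that the Hessian of $R_k$ at $\xi^\star$ is $H$. Each $\mu_z$ is nonzero and has no atoms, so $H$ is positive definite by the argument at the end of Appendix~\ref{A:main}.

\medskip\noindent
{\em Step 2: local behavior.} Condition on the outcomes. The two groups are then independent iid samples, and $n_y/n\to1/w(y)$ almost surely. Near $\xi^\star$, the function $m_\xi$ is Lipschitz in $\xi$ with square-integrable constant $C(|x|+\|z\|)$. It is almost surely differentiable at $\xi^\star$, with gradient $YT$. Since $\nabla R_k(\xi^\star)=0$, the vector $T$ has the same mean in both groups. Writing $\bar T_\pm$ for the group averages, we get $W_n:=n^{1/2}(\bar T_+-\bar T_-)\to\nm(0,V)$ in distribution. For $b\ne0$, the variable $b^\top T$ is zero with positive probability and nonzero with positive probability in each group, so $V$ is positive definite.

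We use two facts about such Lipschitz families \citep[Lemma~19.31 and the proof of Corollary~5.53]{vdv}, applied within each group. With $U_n=\widehat R_k-R_k$, they state that
\[ n\{U_n(\xi^\star+n^{-1/2}u)-U_n(\xi^\star)\}=u^\top W_n+o_\prob(1) \]
uniformly for bounded $u$, and that, for small $r$,
\begin{equation}
\label{eq:max}
\E\sup_{\|\xi-\xi^\star\|\le r}|U_n(\xi)-U_n(\xi^\star)|\le Crn^{-1/2}.
\end{equation}
The first fact and Step~1 give, uniformly for bounded $u$,
\begin{equation}
\label{eq:lan}
n\{\widehat R_k(\xi^\star+n^{-1/2}u)-\widehat R_k(\xi^\star)\}=u^\top W_n+\tfrac12u^\top Hu+o_\prob(1).
\end{equation}
Choose $c>0$ and a small $r_0>0$ such that $R_k(\xi)-R_k(\xi^\star)\ge2c\|\xi-\xi^\star\|^2$ for $\|\xi-\xi^\star\|\le r_0$. Apply \eqref{eq:max} and Markov's inequality on the shells $2^jM\le n^{1/2}\|\xi-\xi^\star\|<2^{j+1}M$, $j\ge0$. Outside an event of probability $\sum_jO(2^{-j}M^{-1})=O(M^{-1})$, we obtain
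\begin{equation}
\label{eq:mid}
\widehat R_k(\xi)-\widehat R_k(\xi^\star)\ge c\|\xi-\xi^\star\|^2\quad\text{for }Mn^{-1/2}\le\|\xi-\xi^\star\|\le r_0.
\end{equation}

\medskip\noindent
{\em Step 3: global behavior.} For $N\ge1$, let $R^{(N)}$ and $\widehat R^{(N)}$ use the cap $\min(h,N)$. By \eqref{eq:layer}, the excess $R^{(N)}(\xi)-R^{(N)}(\xi^\star)$ is nondecreasing in $N$. It is continuous in $\xi$ and, by Theorem~\ref{thm:main}(b), strictly increasing along rays. Hence there is a $\gamma>0$, not depending on $N$, such that the excess is at least $3\gamma$ whenever $\|\xi-\xi^\star\|\ge r_0$. Choose $N$ with $R_k(\xi^\star)-R^{(N)}(\xi^\star)<\gamma$.

The function $\widehat R^{(N)}$ is an integral over $s\in(0,N)$ of within-group frequencies of half-spaces intersected with $\{h(z)>s\}$. These sets form a Vapnik--Chervonenkis class, so $\widehat R^{(N)}\to R^{(N)}$ uniformly on $\Xi$. Also $\widehat R_k\ge\widehat R^{(N)}$ and $\widehat R_k(\xi^\star)\to R_k(\xi^\star)$. With probability tending to one, therefore,
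\begin{equation}
\label{eq:far}
\widehat R_k(\xi)-\widehat R_k(\xi^\star)\ge\gamma\quad\text{for }\|\xi-\xi^\star\|\ge r_0.
\end{equation}

\medskip\noindent
{\em Step 4: conclusion.} By \eqref{eq:mid} and \eqref{eq:far}, $n^{1/2}(\hat\xi_n-\xi^\star)$ is bounded in probability. By \eqref{eq:lan} it equals $-H^{-1}W_n+o_\prob(1)$, which proves (a).

The posterior density of $u=n^{1/2}(\xi-\xi^\star)$ is proportional to
\[ \exp[-n\{\widehat R_k(\xi)-\widehat R_k(\xi^\star)\}/\eta_n]\,\pi(\xi)/\pi(\xi^\star). \]
On $\|u\|\le M$, this is uniformly within $o_\prob(1)$ of $\exp\{-(u^\top W_n+\frac12u^\top Hu)/\eta\}$, by \eqref{eq:lan}. On $M<\|u\|\le r_0n^{1/2}$, it is at most $Ce^{-c\|u\|^2/\eta_n}$ when \eqref{eq:mid} holds, provided $r_0$ is small enough for $\pi$ to be bounded there. Its integral over the remaining region is at most $n^{(q+1)/2}e^{-n\gamma/\eta_n}/\pi(\xi^\star)$ when \eqref{eq:far} holds. Letting $n\to\infty$ and then $M\to\infty$, its $L_1$ distance from the Gaussian function tends to zero in probability. The integral of that function is bounded away from zero, so normalizing proves (b). \qed

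\medskip
To estimate $H$, take $r_n\to0$ with $n^{1/2}r_n\to\infty$. By (a), Step~1 and \eqref{eq:max}, for each vector $b$,
\[ r_n^{-2}\{\widehat R_k(\hat\xi_n+r_nb)+\widehat R_k(\hat\xi_n-r_nb)-2\widehat R_k(\hat\xi_n)\}\to b^\top Hb \]
in probability. To estimate $V$, use the within-group sample covariances of $T$, with $\hat\xi_n$ in place of $\xi^\star$ and $\hat w$ in place of $w$. This is consistent because $T$, as a function of $\xi$, is almost surely continuous at $\xi^\star$ and has a square-integrable envelope nearby.

\begin{thebibliography}{99}

\bibitem[Bera et~al.(2016)]{bera}
Bera, A.~K., Galvao, A.~F., Montes-Rojas, G.~V., and Park, S.~Y. (2016). Asymmetric Laplace regression: maximum likelihood, maximum entropy and quantile regression. {\em Journal of Econometric Methods}, 5.

\bibitem[Chang et~al.(2026)]{chang}
Chang, Y., Park, J.~Y., and Yan, G. (2026). Using SVM to estimate and predict binary choice models. arXiv:2601.22659.

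\bibitem[Chernoff(1964)]{chernoff}
Chernoff, H. (1964). Estimation of the mode. {\em Annals of the Institute of Statistical Mathematics}, 16.

\bibitem[Chernozhukov and Hong(2003)]{ch}
Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. {\em Journal of Econometrics}, 115.

\bibitem[Damien et~al.(1999)]{damien}
Damien, P., Wakefield, J., and Walker, S. (1999). Gibbs sampling for Bayesian non-conjugate and hierarchical models by using auxiliary variables. {\em Journal of the Royal Statistical Society, Series B}, 61.

\bibitem[Feng et~al.(2022)]{feng}
Feng, H., Ning, Y., and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. {\em Annals of Statistics}, 50.

\bibitem[Fern\'andez and Steel(1998)]{fernandez}
Fern\'andez, C. and Steel, M.~F.~J. (1998). On Bayesian modeling of fat tails and skewness. {\em Journal of the American Statistical Association}, 93.

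\bibitem[Has'minskii(1979)]{hasminskii}
Has'minskii, R.~Z. (1979). Lower bound for the risks of nonparametric estimates of the mode. In {\em Contributions to Statistics}. Reidel.

\bibitem[Hedayat et~al.(2015)]{hedayat}
Hedayat, A.~S., Wang, J., and Xu, T. (2015). Minimum clinically important difference in medical studies. {\em Biometrics}, 71.

\bibitem[Heinrich(2014)]{heinrich}
Heinrich, C. (2014). The mode functional is not elicitable. {\em Biometrika}, 101.

\bibitem[Horowitz(1992)]{horowitz}
Horowitz, J.~L. (1992). A smoothed maximum score estimator for the binary response model. {\em Econometrica}, 60.

\bibitem[Jaeschke et~al.(1989)]{jaeschke}
Jaeschke, R., Singer, J., and Guyatt, G.~H. (1989). Measurement of health status: ascertaining the minimal clinically important difference. {\em Controlled Clinical Trials}, 10.

\bibitem[Liu et~al.(2026)]{liu}
Liu, N., Liu, Y., Sasaki, Y., and Wan, Y. (2026). Root-$n$ asymptotically normal maximum score estimation. arXiv:2604.13399.

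\bibitem[Polson and Scott(2011)]{polson}
Polson, N.~G. and Scott, S.~L. (2011). Data augmentation for support vector machines. {\em Bayesian Analysis}, 6.

\bibitem[Rossell and Rubio(2018)]{rossell}
Rossell, D. and Rubio, F.~J. (2018). Tractable Bayesian variable selection: beyond normality. {\em Journal of the American Statistical Association}, 113.

\bibitem[Scott(2012)]{scott}
Scott, C. (2012). Calibrated asymmetric surrogate losses. {\em Electronic Journal of Statistics}, 6.

\bibitem[Syring and Martin(2019)]{syring}
Syring, N. and Martin, R. (2019). Calibrating general posterior credible regions. {\em Biometrika}, 106.

\bibitem[van~der Vaart(1998)]{vdv}
van~der Vaart, A.~W. (1998). {\em Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wu and Martin(2022)]{wu}
Wu, P.-S. and Martin, R. (2022). Generalized Bayes inference on a linear personalized minimum clinically important difference. arXiv:2208.12565.

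\bibitem[Zhou et~al.(2021)]{zhou}
Zhou, Z., Bisson, L.~J., and Zhao, J. (2021). Preprint, arXiv:2108.11589.

\end{thebibliography}
\end{document}
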